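# Minimax Exponents for Testing the Number of Terms in Projection Pursuit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We test whether a regression function of $d$ variables is a sum of $r$ terms, each depending on $k<d$ unknown linear indices. The single-index model is the case $r=k=1$. Both $r$ and the level $\alpha$ may vary with the sample size $n$. The regression function has known smoothness $\beta>d/4$, the design is well spread in a ball, and the noise is Gaussian with known variance. The individual terms need not be smooth. We prove that, up to a logarithmic factor, the minimax $L^2$ separation is

$$\max\Big\{\big(\sqrt{\log(1/\alpha)}/n\big)^{\frac{2\beta}{4\beta+d}},\ \big(r\sqrt{\log n}/n\big)^{\frac{2\beta}{4\beta+k}}\Big\}.$$

This holds when $\alpha\le1/10$, $\log(1/\alpha)\le n^{d/(2\beta+d)}$, and the displayed rate is at most $r^{-\beta/(d-k)}$, the order of the largest possible distance to the model. Thus the classical rate of testing survives up to about $n^{(d-k)/(4\beta+d)}$ terms and is polynomially unattainable beyond. The formula is exact up to constants when $k\ge3$ and smoothness is measured in $L^q$ with $2\le q<\infty$. The same exponents hold on the cube if the links are polynomially bounded.

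**Keywords** Single-index Model, Projection Pursuit, Minimax Hypothesis Testing, Ridge Functions, Moment Matching

## 1 Introduction

A function of $d$ variables with smoothness $\beta$ cannot be estimated faster than $n^{-\beta/(2\beta+d)}$. Index models avoid this curse of dimensionality, but only when they hold, so their fit has to be checked. Tests of the single-index model were given by Fan and Li [4], Stute and Zhu [19], and Maistre and Patilea [16], among others.

Tchiekre, Pouet and Yodé [20] posed the minimax problem, with a level $\alpha$ that may tend to zero. They obtained the lower bound $(\sqrt{\log(1/\alpha)}/n)^{2\beta/(4\beta+d)}$, and a matching upper bound for $d=3$ and $3/4\le\beta<1$. Their statistic is an infimum of quadratic statistics over the index. Their analysis of its power restricts the index to the coordinate vectors.

For fixed $\alpha$, this is Ingster's rate for a simple null hypothesis [11], which suggests that an unknown direction costs nothing. In practice one rarely stops at one direction. Projection pursuit regression (Friedman and Stuetzle [5]) adds terms until the fit is acceptable, and a good fit to a smooth function may need a number of terms that is polynomial in $n$. We ask how accurately such a model can be checked, and whether the search over its directions has a cost that no test can avoid.

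We observe

$$Y_j=g(X_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

at fixed points $X_j$ of a compact convex set $S$. We assume $B\subseteq S\subseteq Q$, where $B$ is the unit ball of $\mathbb R^d$ and $Q=[-1,1]^d$. For $1\le k<d$, the model to be tested is

$$g(x)=\sum_{i=1}^r f_i(A_ix),\qquad x\in S,\tag{1.2}$$

with unknown matrices $A_i\in\mathbb R^{k\times d}$ and unknown links $f_i$. For $k=1$ this is projection pursuit, or a network with one hidden layer of width $r$ and free activations. For general $k$ it is an additive multi-index model; see Goldenshluger and Lepski [10].

At resolution $h$, the separation $\rho=h^\beta$ turns out to be governed by

$$n\rho^2\approx\sqrt{h^{-d}\log(1/\alpha)}+r\sqrt{h^{-k}\log n}.\tag{1.3}$$

The first term is the classical fluctuation of a quadratic statistic. The second is the spurious gain in fit produced by optimizing $r$ index matrices. One might hope to estimate this gain and subtract it. Our main result shows that, up to logarithms, this is impossible. For $k\ge3$ and smoothness in $L^q$ with $q<\infty$, not even the factor $\sqrt{\log n}$ can be removed.

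Earlier minimax results for composite null hypotheses in regression include Gayraud and Pouet [7] and Comminges and Dalalyan [2]; the latter treat a single index with a given direction. Gayraud and Ingster [6] and Kotekal and Gao [12] study additive structure along known axes, placed in the alternative. We know of no earlier minimax analysis of the null hypothesis (1.2) with growing $r$.

The closest result is that of Carpentier and Verzelen [1] on testing the sparsity of a Gaussian mean. They find a transition when the sparsity reaches the square root of the dimension, and our transition is analogous. Here, however, the terms range over a continuum of infinite-dimensional spaces that overlap and may nearly cancel. Like [1], we use the moment matching of Lepski, Nemirovski and Spokoiny [13]. We combine it with Lindeberg's replacement method, which removes the need for orthogonality. From approximation theory we borrow polynomial projections of ridge functions (Logan and Shepp [14], Petrushev [17]) and the counting of sign patterns (Maiorov [15], Geuchen, Salanevich, Schavemaker and Voigtlaender [8]).

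Let $\mathcal P_N$ be the space of polynomials of degree at most $N$, and let $m=\lceil\beta\rceil-1$. For a continuous function $g$ on $Q$, put

$$\omega(g,x,h)=\inf_{u\in\mathcal P_m}\ \sup_{y\in Q,\ |y-x|\le h}|g(y)-u(y)|,$$

$$\|g\|_{\beta,q}=\max\Big\{\|g\|_{L^q(Q)},\ \sup_{h>0}h^{-\beta}\|\omega(g,\cdot,h)\|_{L^q(Q)}\Big\}.$$

($\mathcal H_1$) *The function $g$ belongs to $\Sigma=\{g:\|g\|_{\beta,q}\le L\}$, where $\beta>d/4$ and $2\le q\le\infty$.*

Up to constant factors in $L$, this is the Hölder ball when $q=\infty$. It is the Sobolev ball of $W_q^\beta$ when $\beta$ is an integer larger than $d/q$.

Section 2 states the problem, Section 3 defines the test, and Section 4 gives the main results. Section 5 collects preliminary results. Sections 6 and 7 contain the proofs.

## 2 Hypothesis testing problem

### 2.1 Formulation of the problem

We write $\|\cdot\|$ for the norm of $L^2(S)$ and for operator norms. Let $\mathcal R_r$ be the set of functions (1.2) with locally bounded Borel links, and let

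$$\delta_r(g)=\inf_{u\in\mathcal R_r}\|g-u\|.$$

We test

$$(H_0):\ g\in\Delta_0(r)=\{g\in\Sigma:\ g|_S\in\mathcal R_r\}$$

against

$$(H_1):\ g\in\Delta_1(r,\rho)=\{g\in\Sigma:\ \delta_r(g)\ge\rho\}.$$

The subset of $\Delta_0(r)$ that admits a representation with all $|f_i|\le M$ is denoted by $\Delta_0(r;M)$.

### 2.2 Asymptotic minimax framework

A test $\phi$ has level $\alpha$ on a set if $\mathbb P_g(\phi=1)\le\alpha$ for every $g$ in that set. Its second-type error on a set is the supremum of $\mathbb P_g(\phi=0)$ over that set.

**Definition 2.1.** *The minimax separation $\rho_n^*(r,\alpha)$ is the infimum of the numbers $\rho$ for which some test has level $\alpha$ on $\Delta_0(r)$ and second-type error at most $1/4$ on $\Delta_1(r,\rho)$.*

Put $\ell=\log(1/\alpha)$ and

$$\varphi_n=\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{2\beta}{4\beta+d}},\qquad \psi_n=\Big(\frac{r\sqrt{\log n}}{n}\Big)^{\frac{2\beta}{4\beta+k}},\qquad \rho_n=\max(\varphi_n,\psi_n),$$

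$$\gamma_0=\frac{d-k}{4\beta+d},\qquad \gamma_1=\frac{2(d-k)}{4\beta+2d-k}.$$

Then $0<\gamma_0<\gamma_1<1$. Throughout, we assume

$$\alpha\le 1/10,\qquad \ell\le n^{d/(2\beta+d)},\qquad 1\le r\le n^{\gamma_1}.\tag{2.1}$$

Positive constants $c,C$ may depend on the fixed parameters of a statement, but never on $n$, $r$, $\alpha$ or $g$. The phrase "for $n$ large" is uniform in the same sense. By (2.1), for $n$ large,

$$n^{-2/(4\beta+d)}\le\varphi_n^{1/\beta}\le\rho_n^{1/\beta}\le n^{-c},\qquad \ell\le n\varphi_n^2.\tag{2.2}$$

## 3 Test procedure

The design satisfies the following conditions, with a constant $a_0$, for every $h\in[n^{-2/(4\beta+d)},1]$.

($\mathcal H_2$) *Every ball of radius $h$ contains at most $a_0nh^d$ design points.*

($\mathcal H_3$) *There are measurable weights $W_1,\dots,W_n$ such that, for all $x\in S$ and $u\in\mathcal P_m$,*

$$|W_j(x)|\le\frac{a_0}{nh^d}\mathbf 1_{\{|X_j-x|\le h\}},\qquad \sum_jW_j(x)u(X_j)=u(x).$$

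Local polynomial weights satisfy ($\mathcal H_3$) under the usual eigenvalue condition; see [20, Section 3] and [21, Section 1.6]. Regular grids satisfy both assumptions for $n$ large.

Let $\hat g=\sum_jW_jY_j$, and fix a degree $N\ge1$. For $\mathbf A=(A_1,\dots,A_r)$, let $V_{\mathbf A}$ be the space of sums (1.2) whose links are polynomials of degree at most $N$. Its dimension is at most $r(N+1)^k$. Let $P_{\mathbf A}$ be the orthogonal projector of $L^2(S)$ onto $V_{\mathbf A}$, and define

$$T_n(\mathbf A)=\|(I-P_{\mathbf A})\hat g\|^2-\sigma^2\sum_{j=1}^n\|(I-P_{\mathbf A})W_j\|^2,\qquad \hat\delta=\inf_{\mathbf A}\sqrt{T_n(\mathbf A)_+}.\tag{3.1}$$

Here $\sigma^2$ is the noise variance. We reject for large values of $\hat\delta$. This follows the principle of [20], with an orthogonal projection in place of a second smoothing step.

## 4 Main results

We use two assumptions on the noise. The second implies the first, after enlarging $a_0$.

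($\mathcal H_4$) *The errors are independent and centered, have known variance $\sigma^2>0$, and satisfy $\mathbb E\exp(\varepsilon_j^2/a_0^2)\le2$.*

($\mathcal H_5$) *The errors are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma^2>0$.*

**Theorem 4.1.** *Let $S=B$, and assume (2.1) and $(\mathcal H_1)$–$(\mathcal H_4)$. Take $h=\rho_n^{1/\beta}$ and $N=\lceil1/h\rceil$. There is a constant $C^*$ such that, for $n$ large,*

$$\sup_{g\in\Sigma}\mathbb P_g\big(|\hat\delta-\delta_r(g)|>C^*\rho_n\big)\le\alpha.$$

*In particular, the test $\mathbf 1\{\hat\delta>C^*\rho_n\}$ has level $\alpha$ on $\Delta_0(r)$ and second-type error at most $\alpha$ on $\Delta_1(r,3C^*\rho_n)$.*

On other domains, including the cube, we need a mild bound on the links.

**Theorem 4.2.** *Assume (2.1) and $(\mathcal H_1)$–$(\mathcal H_4)$. Fix $b_0\ge0$ and $0<\epsilon<1-\gamma_1$, and put*

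$$\bar\rho_n=\max\big\{\varphi_n,\ (r/n^{1-\epsilon})^{2\beta/(4\beta+k)}\big\},\qquad h=\bar\rho_n^{1/\beta},\qquad N=\lceil n^{\epsilon/k}/h\rceil.$$

*For some $C^*$ and $n$ large, the test $\mathbf 1\{\hat\delta>C^*\bar\rho_n\}$ has level $\alpha$ on $\Delta_0(r;n^{b_0})$ and second-type error at most $\alpha$ on $\Delta_1(r,3C^*\bar\rho_n)$.*

For the lower bound, fix $\epsilon>0$ and define $\lambda_n$ as follows.

| | $k\ge3$, or $k=2$ and $r\le n^{\gamma_1-\epsilon}$ | all other cases |
|---|---|---|
| $q<\infty$ | $1$ | $\log n$ |
| $q=\infty$ | $(\log n)^{1/2}$ | $(\log n)^{3/2}$ |

**Theorem 4.3.** *Assume (2.1), $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_5)$, and suppose that*

$$r\le s:=\lfloor\rho_n^{-(d-k)/\beta}\rfloor.\tag{4.1}$$

*There is $C_*>0$ such that, for $n$ large, every test of level $\alpha$ on $\Delta_0(r;1)$ has second-type error at least $1/2$ on*

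$$\Delta_1\big(s,\ C_*\max\{\varphi_n,\psi_n/\lambda_n\}\big).$$

These alternatives are far from all sums of $s$ terms, and $s$ can be polynomially larger than $r$. At this distance the number of terms cannot be determined even roughly. Since $\delta_r\ge\delta_s$, the three theorems give the following statement.

**Corollary 4.1.** *Let $S=B$, and assume (2.1), $(\mathcal H_1)$–$(\mathcal H_3)$ and $(\mathcal H_5)$. Under (4.1), for $n$ large,*

$$c\max\{\varphi_n,\psi_n/\lambda_n\}\le\rho_n^*(r,\alpha)\le C\max\{\varphi_n,\psi_n\}.$$

*In particular, for fixed $\alpha$ and $r=\lfloor n^\gamma\rfloor$:*

1. *If $0\le\gamma<\gamma_0$, then $\rho_n^*\asymp n^{-2\beta/(4\beta+d)}$.*
2. *If $\gamma_0\le\gamma<\gamma_1$, then $\rho_n^*=n^{-2\beta(1-\gamma)/(4\beta+k)+o(1)}$.*
3. *If $\gamma_0\le\gamma<\gamma_1$, $k\ge2$ and $q<\infty$, then $\rho_n^*\asymp(r\sqrt{\log n}/n)^{2\beta/(4\beta+k)}$.*

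*Items 1 and 2 hold for every $S$ if the null hypothesis is replaced by $\Delta_0(r;n^{b_0})$.*

Condition (4.1) holds in these three items for $n$ large. Indeed, $\gamma_1<2\gamma_0$ and $\varphi_n^{-(d-k)/\beta}\asymp n^{2\gamma_0}$, while

$$\psi_n^{-(d-k)/\beta}\ge n^{\gamma_1}\quad\text{whenever }r\sqrt{\log n}\le n^{\gamma_1}.\tag{4.2}$$

**Remark 4.1.**

- Every $g\in\Sigma$ satisfies $\delta_r(g)\le Cr^{-\beta/(d-k)}$, by Proposition 5.1. If (4.1) fails, there are therefore no alternatives at a large multiple of $\rho_n$.
- For fixed $\alpha$, about $n^{2\gamma_0}$ terms approximate every function in $\Sigma$ within $\varphi_n$. The classical rate is lost at the square root of this number.
- For $d=3$, $k=1$, $\beta=1$ and fixed $\alpha$, the rate is $n^{-2/7}$ until $r\approx n^{2/7}$. It is then $(r/n)^{2/5}$, up to logarithms, until $r\approx n^{4/9}$.
- For $r=k=1$ on the cube, Theorem 4.2 attains $\varphi_n$ for all $d\ge2$ and $\beta>d/4$. Under our assumptions, this is the upper bound left open in [20].

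## 5 Preliminary results

### 5.1 Sums of ridge polynomials

Let $\Pi_N$ be the orthogonal projector of $L^2(S)$ onto $\mathcal P_N$. Put

$$\delta_{r,N}(g)=\inf_{\mathbf A}\|(I-P_{\mathbf A})g\|,$$

so that $\delta_{r,N}\ge\delta_r$. Items 1, 2 and 4 of the next proposition are known in essence [8, 14, 15, 17].

**Proposition 5.1.** *Let $g\in\Sigma$.*

1. *We have $\|g-\Pi_Ng\|\le CN^{-\beta}$.*
2. *If $S=B$, then $\Pi_N$ maps each sum (1.2) into the corresponding $V_{\mathbf A}$. Consequently $\delta_{r,N}(g)\le\delta_r(g)+CN^{-\beta}$.*
3. *Fix $\eta>0$. If $g\in\Delta_0(r;n^{b_0})$, $1/n\le h\le1/(m+1)$ and $N\ge n^\eta/h$, then $\delta_{r,N}(g)\le Ch^\beta$.*
4. *For every $s\ge1$, we have $\delta_s(g)\le Cs^{-\beta/(d-k)}$.*

The map $\mathbf A\mapsto P_{\mathbf A}$ is discontinuous where directions merge. We therefore discretize the projectors themselves.

**Proposition 5.2.** *For all $r,N\ge1$ and $0<\eta\le1$, the family $\{P_{\mathbf A}\}$ contains an $\eta$-net $\mathcal E$ for the operator norm with $\log|\mathcal E|\le Cr\log(2N/\eta)$.*

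### 5.2 Behavior of the test statistic

**Proposition 5.3.** *Assume (2.1) and $(\mathcal H_1)$–$(\mathcal H_4)$. Let $n\ge2$, $n^{-2/(4\beta+d)}\le h\le1$ and $N\le n^2$. Define $\eta_n>0$ by*

$$n\eta_n^2=\sqrt{h^{-d}\ell}+\ell+r\sqrt{N^k\log n}+r\log n.$$

*Then $|\hat\delta-\delta_{r,N}(g)|\le C(h^\beta+\eta_n)$ with probability at least $1-\alpha$.*

### 5.3 Random functions

Let $N\ge3$ be an integer. Put $l_N=1$ if $q<\infty$ and $l_N=\log N$ if $q=\infty$.

**Proposition 5.4.**

1. *If $|\partial^\mu g|\le aN^{|\mu|}$ on $Q$ for all $|\mu|\le m+1$, then $\|g\|_{\beta,q}\le CaN^\beta$.*
2. *Let $g$ be a centered stationary Gaussian field with variance at most $v$ and spectrum in $\{|\xi|\le bN\}$, where $b$ is fixed. Then*

$$\mathbb E\|g\|_{\beta,q}^2\le CvN^{2\beta}l_N,\qquad \mathbb E\sup_Q|g|^2\le Cv\log N.$$

**Proposition 5.5.** *Let $S=B$ and $G=\sum_i\zeta_iu_i$, where the $u_i$ are orthogonal and the $\zeta_i$ are independent standard Gaussian or Rademacher variables. Put $\tau^2=\sum_i\|u_i\|^2$, and suppose that*

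$$\max_i\|u_i\|^2\le b\tau^2N^{-d},\qquad \mathbb E\|\nabla G\|^2\le b\tau^2N^2.$$

*There is $c_b>0$ such that $\mathbb P(\delta_s(G)\ge\tau/2)\to1$ as $N\to\infty$, uniformly over $1\le s\le c_bN^{d-k}$.*

### 5.4 Hiding a Gaussian field behind ridge terms

For every integer $K\ge1$ there are probability measures $\nu_0,\nu_1$ on $[0,1]$ such that

$$\int v^j\,d(\nu_0-\nu_1)(v)=K^{-2}\mathbf 1_{\{j=1\}},\qquad 0\le j\le K.\tag{5.1}$$

Indeed, Markov's polynomial inequality gives $|u'(0)|\le2K^2\sup_{[0,1]}|u|$ for polynomials of degree at most $K$. By the Hahn–Banach and Riesz theorems, $u\mapsto K^{-2}u'(0)$ is represented by a signed measure of total variation at most $2$. Its positive and negative parts have the same mass, which is at most $1$. Adding the same atom at zero to both gives (5.1).

Fix an even $C^\infty$ probability density $w$ on $\mathbb R^k$, compactly supported in $\{|\xi_1|\ge1\}$. Let $F$ be the centered stationary Gaussian field with covariance

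$$\kappa(z)=\int\cos(\xi^\top z)w(\xi)\,d\xi.$$

Let $\Lambda$ be uniform on $[0,1]^{k\times(d-k)}$ and independent of $F$. Set

$$\Theta=(I_k\ \ \Lambda),\qquad Z(x)=F(N\Theta x).$$

Thus $Z\in\mathcal R_1$. Let $G$ be the centered Gaussian field with the same covariance as $Z$, namely $\mathbb E\,\kappa(N\Theta(x-y))$.

For $a>0$ and an integer $J\ge2r$, put

$$p=\frac r{2J},\qquad v_*=\frac{p}{(1-p)K^2}.$$

For $i=0,1$, let $g_i$ be the sum of $J$ independent steps, defined as follows.

- With probability $p$, the step is a *jump* $a\sqrt v\,Z$, where $v\sim\nu_i$ is independent of $Z$.
- Otherwise, the step is $0$ if $i=0$, and $a\sqrt{v_*}\,G$ if $i=1$.

The jumps of $g_0$ carry slightly more variance than those of $g_1$, and the Gaussian part of $g_1$ makes up the difference. Let $\mathbb Q_i$ be the law of the observations when $g=g_i$.

**Proposition 5.6.** *Assume $(\mathcal H_5)$ and $r\le N^{d-k}$. Suppose that each cube of side $1/N$ contains at most $bnN^{-d}$ design points, with $b$ fixed. Put $D=k(d-k)$, and suppose that one of the following holds:*

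*(a) $r^2\le N^{D-3\eta}$ for a fixed $\eta\in(0,1/3]$, and $K=\lceil2D^2/\eta\rceil$;*

*(b) $K=\lceil(2d+4)\log N\rceil$.*

*There is $c_1>0$ with the following property. If $N$ is large and $a^4n^2N^{-k}\le c_1\log N$, then the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $1/20$ for all sufficiently large $J$.*

There are about $N^D$ distinguishable index spaces at resolution $1/N$. In case (a) they greatly outnumber the pairs of jumps, and a fixed number of matched moments suffices. This is the source of the exact rates.

## 6 Proofs of main results

### 6.1 Proof of Theorem 4.1

The inequalities $h^\beta\ge\varphi_n$ and $h^\beta\ge\psi_n$ give

$$\sqrt{h^{-d}\ell}\le nh^{2\beta},\qquad r\sqrt{N^k\log n}\le Cnh^{2\beta}.$$

By (2.2), we also have $\ell\le nh^{2\beta}$ and $\log n\le N^k$. Hence $\eta_n\le Ch^\beta$.

Proposition 5.3 and Proposition 5.1(2) now give $|\hat\delta-\delta_r(g)|\le C^*\rho_n$ with probability at least $1-\alpha$. Both error bounds follow. ∎

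### 6.2 Proof of Theorem 4.2

Here

$$r\sqrt{N^k\log n}\le Crn^\epsilon h^{-k/2}\le Cnh^{2\beta}.$$

The other terms of $\eta_n$ are bounded as before. Thus $|\hat\delta-\delta_{r,N}(g)|\le C\bar\rho_n$ with probability at least $1-\alpha$.

Under the null hypothesis, Proposition 5.1(3) gives $\delta_{r,N}(g)\le C\bar\rho_n$. Under the alternative, $\delta_{r,N}(g)\ge\delta_r(g)\ge3C^*\bar\rho_n$. It remains to take $C^*$ large. ∎

### 6.3 Proof of the lower bound

Restricting from $S$ to $B$ can only decrease $\delta_s$. It therefore suffices to bound distances from below in $L^2(B)$.

**Step 1: two functions far from all short sums.** Fix a nonzero $C^\infty$ function $\chi$ supported in $(0,1)^d$. Partition $Q$ into cubes of side $1/N$. For each cube $I\subset B$, let $\chi_I$ be the copy of $\chi$ rescaled to $I$. Put $H=\sum_I\zeta_I\chi_I$, with independent Rademacher signs. There are of order $N^d$ such cubes, so $H$ satisfies the hypotheses of Proposition 5.5.

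The field $G$ of Section 5.4 also satisfies them. Its spectral measure is the law of $N(\xi,\Lambda^\top\xi)$, where $\xi$ has density $w$. Given $\xi$, the coordinates of $\Lambda^\top\xi$ are independent, and each has density at most $1/|\xi_1|\le1$. The spectral density is therefore at most $CN^{-d}$ and is supported in a ball of radius $CN$.

By Plancherel's theorem, the covariance operator of $G$ on $L^2(B)$ has norm at most $CN^{-d}$. Moreover, $\mathbb EG(x)^2=1$ and $\mathbb E|\nabla G(x)|^2\le CN^2$. The Karhunen–Loève expansion of $G$ thus has the required form.

Choose a constant $N_0\ge1$ such that $2N_0^{-(d-k)}\le c_b$ for both constructions. If $N\ge N_0\rho_n^{-1/\beta}$, then $2s\le c_bN^{d-k}$. Hence, with probability tending to one,

$$\delta_{2s}(H)\ge c,\qquad \delta_{2s}(G)\ge c.\tag{6.1}$$

From now on, $\phi$ is a test of level $\alpha$ on $\Delta_0(r;1)$.

**Step 2: the term $\varphi_n$.** We use the random signs of Ingster [11], as in [20]. Take

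$$N=\lceil N_0\varphi_n^{-1/\beta}\rceil,\qquad g=aH,\qquad a=c_0N^{-\beta}.$$

For $c_0$ small, Proposition 5.4(1) gives $g\in\Sigma$. By ($\mathcal H_2$), each cube contains at most $CnN^{-d}$ design points. The mixture law $\mathbb Q$ of the observations satisfies

$$\mathbb E_0\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2=\prod_I\cosh\Big(\frac{a^2}{\sigma^2}\sum_j\chi_I(X_j)^2\Big)\le\exp(Ca^4n^2N^{-d})\le\exp(Cc_0^4\ell).$$

For $c_0$ small, the right side is at most $\alpha^{-1/5}$. Since $0\in\Delta_0(r;1)$, the Cauchy–Schwarz inequality gives

$$\mathbb Q(\phi=1)\le\alpha^{2/5}<0.4.$$

By (6.1), $g\in\Delta_1(s,c\varphi_n)$ with probability tending to one. The second-type error on this set is therefore at least $1/2$ for $n$ large.

**Step 3: the term $\psi_n/\lambda_n$.** We may assume $\psi_n\ge\varphi_n$. Then $r\sqrt{\log n}\ge n^{\gamma_0}$, so $r\to\infty$. Use the priors of Section 5.4 with

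$$N=\lceil N_0\psi_n^{-1/\beta}\rceil,\qquad a^2=\frac{c_0N^{-2\beta}}{r\,l_N}.$$

By (2.2), $n^c\le N\le n$. The design condition of Proposition 5.6 follows from ($\mathcal H_2$) at radius $\psi_n^{1/\beta}$, and (4.1) gives $r\le N^{d-k}$. For $c_0$ small,

$$a^4n^2N^{-k}\le c_0^2\log n\le c_1\log N.$$

We choose $K$ according to the following cases.

- If $k\ge3$, then $r^2\le N^{2(d-k)}\le N^{D-1}$, so (a) applies.
- If $k=2$ and $r\le n^{\gamma_1-\epsilon}$, then (4.2) gives $r^2\le N^Dn^{-2\epsilon}\le N^{D-2\epsilon}$, so (a) applies again.
- In all other cases we use (b).

In each case $K\sqrt{l_N}\le C\lambda_n$. Fix $J$ so that the total variation distance is at most $1/20$.

The number $R$ of jumps is binomial with mean $r/2$. Chebyshev's inequality gives $\mathbb P(R>r)\le2/r$. On the event $R\le r$,

$$\frac r{4K^2}\le(J-R)v_*\le r.\tag{6.2}$$

On this event, condition on which steps are jumps and on their marks $(v,\Lambda)$. Each $g_i$ is then a centered stationary Gaussian field, with variance at most $2a^2r$ and spectrum in a ball of radius $CN$. By Proposition 5.4(2), the conditional probability that $g_i\notin\Sigma$ is at most $Cc_0$. We take $c_0$ so that this is below $1/100$.

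By the same proposition, the expected number of jumps whose supremum norm on $Q$ exceeds $1$ is at most $Cra^2\log N$, which tends to zero. Each link may be set to zero outside $\Theta Q$. Therefore, for $n$ large,

$$\mathbb P\big(g_0\notin\Delta_0(r;1)\big)\le1/20.$$

When $R\le r$, the function $g_1$ is an element of $\mathcal R_r$ plus $a\sqrt{(J-R)v_*}$ times a copy of $G$. By (6.1) and (6.2), with probability tending to one,

$$\delta_s(g_1)\ge\frac{a\sqrt r}{2K}\,\delta_{s+r}(G)\ge\frac{cN^{-\beta}}{K\sqrt{l_N}}\ge\frac{c'\psi_n}{\lambda_n}.$$

Hence $g_1\in\Delta_1(s,c'\psi_n/\lambda_n)$ with probability at least $19/20$. The second-type error of $\phi$ on this set is at least

$$\mathbb Q_1(\phi=0)-\tfrac1{20}\ \ge\ \mathbb Q_0(\phi=0)-\tfrac2{20}\ \ge\ 1-\alpha-\tfrac3{20}\ >\ \tfrac12.$$

Steps 2 and 3 prove Theorem 4.3. ∎

## 7 Proofs of preliminary results

We use three classical tools.

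**Jackson's inequalities.** Let $\triangle_t^l$ be the difference of order $l$ with step $t$. On a fixed cube, in either the $L^2$ norm or the uniform norm,

$$\inf_{v\in\mathcal P_N}\|u-v\|\le C_l\Big(\sup_{|t|\le1/N}\|\triangle_t^lu\|+N^{-l}\|u\|\Big),\tag{7.1}$$

where each difference is measured on the set where it is defined [3, Chapter 12]. In $L^2(B)$, we have [8, Proposition 2.5]

$$\|u-\Pi_Nu\|\le CN^{-1}(\|u\|+\|\nabla u\|).\tag{7.2}$$

**Sign patterns** [22, 9]. A list of $M$ real polynomials of degree at most $E\ge1$ in $v$ variables takes at most $(8eEM)^v$ sign patterns in $\{-1,0,1\}^M$.

**Hanson–Wright inequality** [18]. If $\zeta$ has independent centered coordinates with bounded sub-Gaussian norms, then for every matrix $M$ and every $u>0$,

$$\mathbb P\Big(|\zeta^\top M\zeta-\mathbb E\zeta^\top M\zeta|>C\big(\|M\|_F\sqrt u+\|M\|u\big)\Big)\le2e^{-u}.\tag{7.3}$$

It extends to trace-class operators by passing to the limit.

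### 7.1 Proof of Proposition 5.1

1\. Differences of order $m+1$ annihilate $\mathcal P_m$, so

$$|\triangle_t^{m+1}g(x)|\le2^{m+1}\omega(g,x,(m+1)|t|).\tag{7.4}$$

Now apply (7.1) on $Q$.

2\. Let $E$ be the row space of a matrix $A$, and write $x=(y,z)\in E\oplus E^\perp$. Let $C_E$ be the conditional expectation given $y$ under the uniform law on $B$. For monomials,

$$C_E(y^\mu z^\nu)=c_\nu\,y^\mu(1-|y|^2)^{|\nu|/2},$$

and $c_\nu=0$ when $|\nu|$ is odd. Thus the self-adjoint operator $C_E$ preserves $\mathcal P_N$, and so it commutes with $\Pi_N$.

For $u=f(A\,\cdot)$, it follows that $\Pi_Nu=C_E\Pi_Nu$ is a polynomial of degree at most $N$ in $Ax$. This proves the first claim. The second follows from $\|g-\Pi_Nu\|\le\|g-\Pi_Ng\|+\|g-u\|$ for $u\in\mathcal R_r$.

3\. Let $\vartheta$ be a $C^\infty$ probability density supported in $B$, and define

$$Ug(x)=\sum_{j=1}^{m+1}(-1)^{j+1}\binom{m+1}j\int g\big(x+jh(y-x)\big)\vartheta(y)\,dy.$$

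For $x\in S$, convexity ensures that only values of $g$ on $S$ are used. By (7.4), $\|Ug-g\|\le Ch^\beta$.

Write $g=\sum_iu_i$ on $S$, where $u_i=f_i(A_i\,\cdot)$ and $|u_i|\le n^{b_0}$ on $\mathbb R^d$. After changing the links, we may assume that each $A_i$ has orthonormal rows. Each $Uu_i$ is a function of $A_ix$. Differentiating the kernel shows that its derivatives of order $l$ are bounded by $C_ln^{b_0}h^{-l}$.

By (7.1) on $[-\sqrt d,\sqrt d]^k$, a polynomial of degree $N$ in $A_ix$ approximates $Uu_i$ on $S$ within $C_ln^{b_0}(Nh)^{-l}$. Since $r\le n$, the total error is at most $C_ln^{1+b_0-l\eta}$. For a fixed large $l$, this is at most $Ch^\beta$.

4\. Put $y=(x_k,\dots,x_d)$. Powers of linear forms span the homogeneous polynomials of degree $N$ in $y$. We can therefore choose a basis $(\theta_i^\top y)^N$, with $i\le s_N=\binom{N+d-k}{d-k}$. By differentiation, the lower powers of the same forms span the lower degrees.

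Every element of $\mathcal P_N$ is thus a sum of $s_N$ functions of $(x_1,\dots,x_{k-1},\theta_i^\top y)$. Apply item 1 with the largest $N$ such that $s_N\le s$. Bounded values of $s$ are covered by $\|g\|\le C$. ∎

### 7.2 Proof of Proposition 5.2

Fix an orthonormal basis of $\mathcal P_N$, whose dimension is $d_N\le(N+1)^d$. The space $V_{\mathbf A}$ is spanned by the functions $(A_ix)^\mu$ with $|\mu|\le N$. Their coordinate vectors $v_{i,\mu}$ are polynomials in $\mathbf A$ of degree at most $N$. Put

$$\Gamma(\mathbf A)=\sum_{i,\mu}v_{i,\mu}v_{i,\mu}^\top,\qquad R(\mathbf A,t)=I-(I+t^2\Gamma(\mathbf A))^{-1}.$$

Then $R(\mathbf A,t)\to P_{\mathbf A}$ as $t\to\infty$.

The entries of $R$ lie in $[-1,1]$ and have the form $p_{ij}/p_0$, where $p_0=\det(I+t^2\Gamma)\ge1$. These polynomials have $rkd+1$ variables and degree at most $(2N+2)d_N$.

Let $z$ range over a grid of $[-1,1]$ with mesh at most $\eta/d_N$ and at most $4d_N/\eta$ points. The signs of the polynomials $p_{ij}-zp_0$ determine every entry of $R$ within $\eta/d_N$. They therefore determine $R$ within $\eta$ in operator norm.

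By the bound on sign patterns, the matrices $R(\mathbf A,t)$ are covered by at most $\exp(Cr\log(2N/\eta))$ sets of diameter at most $\eta$. The closures of these sets cover $\{P_{\mathbf A}\}$. Choose one $P_{\mathbf A}$ from each closure that contains one. ∎

### 7.3 Proof of Proposition 5.3

Define $W:\mathbb R^n\to L^2(S)$ by $Wy=\sum_jy_jW_j$. The design assumptions give $\sum_j|W_j(x)|\le C$ and $\int_S|W_j|\le C/n$. By the Cauchy–Schwarz inequality and the bound on the weights,

$$\|W\|^2\le C/n,\qquad \operatorname{tr}(W^*W)\le C/(nh^d)\le C.$$

Let $\bar g=\mathbb E_g\hat g$. Reproduction of polynomials gives $|\bar g(x)-g(x)|\le C\omega(g,x,h)$. Hence $\|\bar g-g\|\le Ch^\beta$ and $\|\bar g\|\le C$.

For an orthogonal projector $P$, put

$$M_P=W^*PW,\qquad U(P)=\varepsilon^\top M_P\varepsilon-\sigma^2\operatorname{tr}M_P,\qquad b_P=\|(I-P)\bar g\|.$$

Then $\|M_P\|\le C/n$ and

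$$\|M_P\|_F^2\le\|M_P\|\operatorname{tr}M_P\le Cn^{-2}\min(\operatorname{rank}P,h^{-d}).$$

For $P=P_{\mathbf A}$, the statistic decomposes as

$$T_n(\mathbf A)=b_P^2+2\langle(I-P)\bar g,W\varepsilon\rangle+U(I)-U(P).$$

Let $\mathcal E$ be the $(1/n)$-net of Proposition 5.2, and put $u=\ell+\log(8|\mathcal E|)\le\ell+Cr\log n$. Apply (7.3) to $U(I)$ with parameter $\ell+\log4$. For each $P\in\mathcal E$, apply (7.3) to $U(P)$ and the sub-Gaussian tail bound to the linear term, both with parameter $u$. With probability at least $1-\alpha$, we obtain

$$|U(I)|\le\frac Cn\big(\sqrt{h^{-d}\ell}+\ell\big),\qquad |U(P)|\le C\eta_n^2,\qquad |\langle(I-P)\bar g,W\varepsilon\rangle|\le Cb_P\eta_n$$

for all $P\in\mathcal E$.

On this event $\|W\varepsilon\|^2=\sigma^2\operatorname{tr}(W^*W)+U(I)\le C$, so $\|\hat g\|\le C$. Since

$$T_n(\mathbf A)=\langle(I-P)\hat g,\hat g\rangle-\sigma^2\operatorname{tr}(W^*(I-P)W),$$

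moving $P$ by at most $1/n$ changes both $T_n$ and $b_P$ by at most $C/n$. Thus, with $\bar\eta=C\eta_n$,

$$|T_n(\mathbf A)-b_P^2|\le2b_P\bar\eta+\bar\eta^2\qquad\text{for every }P=P_{\mathbf A}.$$

It follows that $T_n\le(b_P+\bar\eta)^2$, and that $T_n\ge(b_P-3\bar\eta)^2$ whenever $b_P\ge3\bar\eta$. In all cases,

$$\big|\sqrt{T_n(\mathbf A)_+}-b_P\big|\le3\bar\eta.$$

Finally, $|b_P-\|(I-P)g\||\le Ch^\beta$. Taking infima over $\mathbf A$ completes the proof. ∎

### 7.4 Proof of Proposition 5.4

Partition $Q$ into cubes $I$ of side $1/N$. Define a maximal function of Peetre type by

$$M_I=\max_{|\mu|\le m+1}N^{-|\mu|}\sup_I|\partial^\mu g|,\qquad g^\#(x)=\max_I\frac{M_I}{(1+N\operatorname{dist}(x,I))^\beta}.$$

Then $|g|\le g^\#$ and $\omega(g,x,h)\le C(Nh)^\beta g^\#(x)$. For $h\le1/N$, the second inequality follows from Taylor's formula and $m+1\ge\beta$. For $h>1/N$, it follows by using the zero polynomial. Therefore

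$$\|g\|_{\beta,q}\le CN^\beta\|g^\#\|_{L^q(Q)},$$

which proves item 1.

For item 2, each $N^{-|\mu|}\partial^\mu g(x)$ is Gaussian with variance at most $C_\mu v$. On a unit cube, the supremum of a function is bounded by a constant times the sum of the $L^1$ norms of its derivatives of order at most $d$. Rescaling and Minkowski's inequality give

$$(\mathbb EM_I^j)^{1/j}\le C\sqrt{jv},\qquad j\ge2.$$

If $q<\infty$, fix $j>\max(q,d/\beta)$. Then

$$\mathbb E\,g^\#(x)^j\le\sum_I\frac{\mathbb EM_I^j}{(1+N\operatorname{dist}(x,I))^{j\beta}}\le Cv^{j/2},$$

and hence $\mathbb E\|g^\#\|_{L^q(Q)}^2\le Cv$.

For the uniform bounds, take $j=2\log N$. This gives

$$\mathbb E\max_IM_I^2\le C(2N)^{2d/j}jv\le Cv\log N.\qquad∎$$

### 7.5 Proof of Proposition 5.5

By (7.2), we can choose $N'=\lceil C_bN\rceil$ such that $\Pi=\Pi_{N'}$ satisfies $\mathbb E\|\Pi G\|^2\ge3\tau^2/4$. Consider the spaces $V_{\mathbf A}$ with $s$ terms and degree $N'$.

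For $u\in\mathcal R_s$, we have $\|G-u\|\ge\|\Pi G-\Pi u\|$, and $\Pi u$ lies in some $V_{\mathbf A}$ by Proposition 5.1(2). Let $\mathcal E$ be a $(1/20)$-net from Proposition 5.2. Then

$$\delta_s(G)^2\ge\|\Pi G\|^2-\sup_{\mathbf A}\|P_{\mathbf A}G\|^2\ge\|\Pi G\|^2-\tfrac1{20}\|G\|^2-\max_{P\in\mathcal E}\|PG\|^2.$$

For any orthogonal projector $P$, write $\|PG\|^2=\zeta^\top M\zeta$, where $M=(\langle Pu_i,u_j\rangle)$. This matrix is positive semidefinite, and

$$\|M\|\le b\tau^2N^{-d},\qquad \operatorname{tr}M\le\tau^2\min(1,bN^{-d}\operatorname{rank}P),\qquad \|M\|_F^2\le\|M\|\operatorname{tr}M.$$

Apply (7.3) with $u=N$ to $P=I$ and $P=\Pi$. Since $d\ge2$, both quadratic forms lie within $o(\tau^2)$ of their means with probability tending to one.

For $P\in\mathcal E$, apply (7.3) with $u=N+\log|\mathcal E|$. Both $u$ and $\operatorname{rank}P$ are at most $CsN^k$. With probability at least $1-2e^{-N}$,

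$$\max_{P\in\mathcal E}\|PG\|^2\le C\tau^2sN^{k-d}\le Cc_b\tau^2.$$

Thus $\delta_s(G)^2\ge(7/10-Cc_b-o(1))\tau^2$. This exceeds $\tau^2/4$ when $c_b$ is small. ∎

### 7.6 Proof of Proposition 5.6

Define the $n\times n$ matrices

$$\Omega_\Lambda=\frac{a^2}{\sigma^2}\big(\kappa(N\Theta(X_i-X_j))\big)_{i,j},\qquad \bar\Omega=\mathbb E\,\Omega_\Lambda.$$

Let $\tilde\Lambda$ be an independent copy of $\Lambda$. Write $|\cdot|_\infty$ for the largest absolute entry of a matrix.

**Step 1: overlap of two index spaces.** We claim that, with $t^2=C_1a^4n^2N^{-k}$ and $C_1$ large,

$$\|\Omega_\Lambda\|^2\le t^2N^{-k},\qquad \operatorname{tr}(\Omega_\Lambda\Omega_{\tilde\Lambda})\le t^2\min\Big\{1,\frac1{N|\Lambda-\tilde\Lambda|_\infty}\Big\}.\tag{7.5}$$

Write $z=(z_1,z_2)\in\mathbb R^k\times\mathbb R^{d-k}$, and put

$$\Phi(z)=(1+N|z_1+\Lambda z_2|)^{-k-1}\,(1+N|(\Lambda-\tilde\Lambda)z_2|)^{-2}.$$

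The function $\kappa$ decays faster than any power, and $(1+|x|)(1+|y|)\ge1+|x-y|$. Hence

$$|\kappa(N\Theta z)\kappa(N\tilde\Theta z)|\le C\Phi(z).$$

The function $\Phi$ varies by a bounded factor on each cube of side $1/N$. The design condition therefore gives

$$\sum_j\Phi(X_i-X_j)\le Cn\int_{[-3,3]^d}\Phi(z)\,dz\le CnN^{-k}\min\Big\{1,\frac1{N|\Lambda-\tilde\Lambda|_\infty}\Big\}.$$

For the last inequality, integrate first in $z_1$. Then integrate in the coordinate of $z_2$ that multiplies the largest entry of $\Lambda-\tilde\Lambda$.

Summing over $i$ gives the trace bound. When $\tilde\Lambda=\Lambda$, we also have $|\kappa(N\Theta z)|\le C\Phi(z)$. The absolute row sums of $\Omega_\Lambda$ are thus at most $Ca^2nN^{-k}$, which gives the norm bound.

Choose $c_1$ so that $t^2\le\eta\log N$ in case (a) and $t^2\le\log N$ in case (b). Then $\|\Omega_\Lambda\|\to0$ uniformly in $\Lambda$.

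**Step 2: replacement of one step at a time.** Divide the observations by $\sigma$. Let $\mathcal G=\mathcal N(0,I_n)$, and let $\pi_i$ be the law of one step of $g_i/\sigma$ at the design points. The two laws of the data become $\mathcal G*\pi_i^{*J}$, and their difference is

$$\sum_{j=0}^{J-1}\pi_0^{*j}*\pi_1^{*(J-1-j)}*\mathcal G*(\pi_0-\pi_1).$$

Convolution with a probability measure does not increase total variation. If $\Psi$ is the density of $\mathcal G*(\pi_0-\pi_1)$ with respect to $\mathcal G$, then

$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le J\|\Psi\|_{L^2(\mathcal G)}.\tag{7.6}$$

**Step 3: cancellation of the low orders.** Let $\mathcal L_\Omega$ be the density of $\mathcal N(0,I+\Omega)$ with respect to $\mathcal G$. Take positive semidefinite $\Omega,\tilde\Omega$ of norm less than one, and independent centered Gaussian vectors $\mu,\tilde\mu$ with these covariances. Then

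$$\langle\mathcal L_\Omega,\mathcal L_{\tilde\Omega}\rangle_{L^2(\mathcal G)}=\mathbb Ee^{\mu^\top\tilde\mu}=\det(I-\Omega\tilde\Omega)^{-1/2}.$$

Define coefficients $e_j$ by

$$\det(I-z\Omega\tilde\Omega)^{-1/2}=\sum_{j\ge0}e_j(\Omega,\tilde\Omega)z^j.$$

Each $e_j$ is homogeneous of degree $j$ in each argument. We have $e_0=1$ and $e_1=\frac12\operatorname{tr}(\Omega\tilde\Omega)$. The eigenvalues of $\Omega\tilde\Omega$ are nonnegative, so every $e_j$ is nonnegative.

Since $-\frac12\log(1-x)\le x$ on $[0,1/2]$, we obtain

$$\sum_{j>K}e_j(\Omega,\tilde\Omega)\le z^{-K}\exp\big(z\operatorname{tr}(\Omega\tilde\Omega)\big)\tag{7.7}$$

whenever $z\ge1$ and the eigenvalues of $z\Omega\tilde\Omega$ are at most $1/2$.

By construction,

$$\Psi=p\int\mathbb E\,\mathcal L_{v\Omega_\Lambda}\,d(\nu_0-\nu_1)(v)-(1-p)(\mathcal L_{v_*\bar\Omega}-\mathcal L_0).$$

This is the integral of $\mathcal L_\Omega$ against a signed measure on matrices. That measure has total mass zero, and its first moment is

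$$\big(pK^{-2}-(1-p)v_*\big)\bar\Omega=0.$$

Consequently $e_0$ and $e_1$ contribute nothing to $\|\Psi\|_{L^2(\mathcal G)}^2$. With $m_j=\int v^jd(\nu_0-\nu_1)$, the contribution of order $j\ge2$ is

$$p^2m_j^2\,\mathbb Ee_j(\Omega_\Lambda,\Omega_{\tilde\Lambda})-2p(1-p)m_jv_*^j\,\mathbb Ee_j(\Omega_\Lambda,\bar\Omega)+(1-p)^2v_*^{2j}e_j(\bar\Omega,\bar\Omega).$$

Let $J\to\infty$ with everything else fixed. Both $p$ and $v_*$ are $O(1/J)$, so the last two terms, summed over $j\ge2$, are $O(J^{-3})$. By (5.1), $m_j=0$ for $2\le j\le K$, and $|m_j|\le1$ for all $j$. Since $Jp=r/2$, (7.6) yields

$$\limsup_{J\to\infty}\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)^2\le r^2\,\mathbb E\sum_{j>K}e_j(\Omega_\Lambda,\Omega_{\tilde\Lambda}).\tag{7.8}$$

**Step 4: the high orders.** In case (b), take $z=e$ in (7.7), which is allowed by (7.5) for $N$ large. The right side of (7.8) is then at most

$$N^{2d}e^{-K}e^{et^2}\le N^{e-4}.$$

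In case (a), consider the event $|\Lambda-\tilde\Lambda|_\infty\le N^{\eta/D-1}$. Its probability is at most $2^DN^{\eta-D}$. On this event, (7.7) with $z=1$ bounds the sum by $e^{t^2}\le N^\eta$.

Outside this event, (7.5) gives $\operatorname{tr}(\Omega_\Lambda\Omega_{\tilde\Lambda})\le t^2N^{-\eta/D}$. Take $z=N^{\eta/(2D)}$. For $N$ large, $z$ times the trace is at most $1/2$, so (7.7) bounds the sum by $2z^{-K}\le2N^{-D}$. The right side of (7.8) is therefore at most

$$N^{D-3\eta}\big(2^DN^{2\eta-D}+2N^{-D}\big)\le CN^{-\eta}.$$

In both cases the bound tends to zero as $N\to\infty$, which proves the proposition. ∎

## 8 Conclusion

For $\beta>d/4$, a well-spread design and Gaussian noise, we have determined the minimax exponent for testing a sum of $r=n^\gamma$ index terms, for every $0\le\gamma<\gamma_1$. This holds on the ball with unrestricted links, and on the cube with polynomially bounded links. Unknown directions do not affect the rate when $\gamma<\gamma_0$. When $\gamma>\gamma_0$, the spurious fit that they create determines the exponent, whatever test is used.

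In this second range, the rate is exact up to constants on the ball when $k\ge2$ and $q<\infty$. For $k=1$ or $q=\infty$, a factor of at most $(\log n)^{3/2}$ remains between our bounds. The test uses $\beta$, $L$ and $\sigma$, and we do not give an efficient algorithm for the infimum in (3.1) when $r$ grows.
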